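\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}
\def\sub#1{_{\rm #1}}

\title{Tight Bounds on Truthful Class Coverage\\ in Decentralized Learning of GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much of the class coverage of Forgiver-First Update (F2U) can be kept when clients may reweight their own data. Given $N$ client distributions, F2U targets $\max_i p_i/Z$, which gives every class at least $1/Z$ times its probability at any client. This factor is optimal, but a client can gain by training on a distorted distribution. We study the disjoint-class model behind F2U, with exact distributions, no payments, clients who each maximize their own coverage factor, and arbitrarily many classes. For $4\le z\le N$, the best coverage that a deterministic truthful rule can guarantee on inputs with $Z\le z$ is exactly $1/N$, the guarantee of plain averaging. F2U limits the gain from lying to a factor $z$ on these inputs, and for fixed $z$ any smaller constant limit forces deterministic coverage down to $O(1/N)$. Randomization helps exponentially. Adding one random offset to the logit of each discriminator makes F2U truthful for every outcome of the coins, with expected coverage at least $\pi/(4Z\ln(eN/Z))$. Our main lower bound shows that, among all rules truthful in this sense, this guarantee is optimal up to an absolute constant for every $2\le z\le N$.
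\end{abstract}

\section{Introduction}

Decentralized learning of generative adversarial networks (GANs)~\cite{Goodfellow} lets many clients train one generator while their data stay with them. When the data are non-iid, the server has to decide which distribution the generator should learn. The average of the $N$ client distributions is a natural choice, but it shrinks a class held by a single client by a factor of $N$.

Yonetani et al.~\cite{F2U} proposed the target $p\sub{max}=\frac1Z\max_i p_i$ instead. They proved that it is the global optimum of Forgiver-First Update (F2U), which trains the generator against the largest of the clients' discriminator outputs. Say that a generator $q$ \emph{covers} client $i$ with factor $c$ if $q\ge c\,p_i$. Then $p\sub{max}$ covers every client with factor $1/Z$, and no generator does better. The constant $Z\in[1,N]$ measures how different the clients are, and it can stay bounded as $N$ grows.

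This guarantee takes the clients at their word. Suppose that two clients have class proportions $(\frac12,\frac12)$ and $(1,0)$. F2U learns $(\frac23,\frac13)$. If the first client trains its discriminator on the second class alone, F2U learns $(\frac12,\frac12)$, which is exactly what that client wants. The second client's coverage falls from $\frac23$ to $\frac12$. We therefore ask whether F2U can be improved so that honest training is in every client's interest, and at what cost in coverage.

We answer this question in the disjoint-class model of~\cite{F2U}, for rules that map exact client distributions to a target without payments, and for clients who maximize their own coverage. Table~\ref{tab:main} summarizes the results. The lower bounds hold whenever there are at least $N$ classes. They assume nothing about how the target is computed, and the only lies they use are reweightings of classes that the client really has.

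\begin{itemize}
\item \textbf{Deterministic rules lose the whole advantage of F2U.} On inputs with $Z\le z$, where $4\le z\le N$, the best truthful guarantee is exactly $1/N$. Under F2U a lie multiplies a client's coverage by at most $z$. For fixed $\gamma<z$, every deterministic rule that lowers this factor to $\gamma$ has guarantee $O(1/N)$ (Theorem~\ref{thm:det} and Corollary~\ref{cor:det}).
\item \textbf{Random offsets recover all but a logarithm.} We present Forgiver-First Race (F2R), a weighted form of F2U. It is \emph{universally truthful}: honesty is optimal even for a client who sees the server's coins. Each client's expected coverage is at least $\pi/(4Z\ln(eN/Z))$, and the rule does not need to know $Z$ (Theorem~\ref{thm:f2r}).
\item \textbf{The logarithm is necessary.} For every $2\le z\le N$, every universally truthful rule has an input with $Z\le z$ on which some client's expected coverage is $O(1/(z\ln(eN/z)))$ (Theorem~\ref{thm:rand}).
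\end{itemize}

\begin{table}[t]
\centering
\caption{\textbf{Best Coverage Guarantee} over inputs with $Z\le z$, for $z\le N$ and arbitrarily many classes. For randomized rules, coverage is measured in expectation.}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Rules & Range & Best guarantee\\
\midrule
Unrestricted (attained by F2U~\cite{F2U}) & $z\ge1$ & $1/z$\\
Deterministic, truthful & $z\ge 4$ & $1/N$\\
Deterministic, gain from lying at most $\gamma$ & $\sqrt z\ge\sqrt\gamma+1$ & $\min\{1/z,\gamma/N\}$, within a factor $2$\\
Randomized, universally truthful & $z\ge2$ & $\Theta\big(1/(z\ln(eN/z))\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related Work}

The analysis of F2U~\cite{F2U} assumes honest clients, as does that of UA-GAN~\cite{UAGAN}, which combines discriminators through their odds to learn a mixture. We also work with odds to implement our weights. The optimality of the normalized maximum for worst-case likelihood ratios goes back to Shtarkov~\cite{Shtarkov}. Chakarov et al.~\cite{Chakarov} study heterogeneous federated clients who misreport gradients.

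The closest results come from budget aggregation, where coverage is known as a Leontief utility. Brandt, Greger, Segal-Halevi and Suksompong~\cite{BrandtDon,BrandtBud} proved that the rule maximizing the product of these utilities is group-strategyproof, and they characterized it using a core fairness axiom. That rule guarantees $1/N$, the best earlier truthful guarantee we know of that does not depend on the number of classes. Their characterization does not limit rules that give up the fairness axiom. In this language, our theorems show that the optimal approximation ratio for max-min welfare is $\Theta(N)$ for deterministic strategyproof rules. For universally truthful rules, judged by the smallest expected utility, it is $\Theta(\log N)$. Other recent bounds on welfare and manipulation concern $\ell_1$ utilities~\cite{Cembrano}, approval utilities~\cite{Aziz}, or private goods~\cite{Lou}.

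F2R combines two known ideas. Scaling each demand by its bottleneck against a vector of capacities is the idea of dominant resource fairness~\cite{DRF}, which allocates private goods. Our capacities are artificial, and we draw them as exponential clocks, a standard tool in randomized rounding~\cite{Clocks}. The deterministic rule in Appendix~\ref{app:tight} adds a floor to the product rule, and its analysis adapts the spending decomposition of~\cite{BrandtDon}.

\section{Preliminaries}

\paragraph{Problem Setting.}
As in~\cite[Section 2]{F2U}, the data belong to $K$ classes whose densities have disjoint supports, and clients differ in their class proportions. We identify a distribution with its vector of proportions on $[K]=\{1,\dots,K\}$. For a nonnegative vector $v$ we write $|v|=\sum_xv(x)$. Maxima and inequalities between vectors are taken coordinatewise. A \emph{profile} is a list $P=(p_1,\dots,p_N)$ of distributions, and
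\[
Z(P)=\sum_x\max_ip_i(x),\qquad p\sub{max}=\frac{\max_ip_i}{Z(P)}.
\]

\paragraph{Coverage.}
For nonnegative vectors $q$ and $v\neq0$, let
\[
\cov(q;v)=\min_{x:\,v(x)>0}\frac{q(x)}{v(x)}.
\]
This is the largest $c$ with $q\ge cv$, so $\cov(q;v)\le|q|/|v|$. For distributions, it is the largest fraction of samples from $q$ that a client can keep so that the kept samples follow $v$ exactly. It vanishes as soon as one of the client's classes is dropped. We record Shtarkov's observation in this notation.

\begin{lemma}\label{lem:opt}
For every $i$, $\cov(p\sub{max};p_i)\ge1/Z(P)$. For every random nonnegative vector $q$ with $|q|\le1$, some $i$ has $\E\cov(q;p_i)\le1/Z(P)$.
\end{lemma}
\begin{proof}
The first claim is immediate. If every expected coverage is at least $c$, then $\E q\ge c\max_ip_i$. Summing over classes gives $1\ge cZ(P)$.
\end{proof}

\paragraph{Strategic Clients.}
A \emph{deterministic rule} $M$ maps each profile to a nonnegative vector of mass at most one. Allowing mass below one only strengthens our lower bounds; the rules that match them return distributions. The rule is \emph{$\gamma$-truthful up to $z$} if
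\begin{equation}\label{eq:truth}
\cov(M(P');p_i)\le\gamma\,\cov(M(P);p_i)
\end{equation}
whenever $Z(P)\le z$ and $P'$ differs from $P$ only in the report of client $i$. We say \emph{truthful} when $\gamma=1$, and we omit ``up to $z$'' when the condition holds for all $P$.

A \emph{randomized rule} is a deterministic rule drawn at random, independently of the profile. It is \emph{universally truthful} if every rule that can be drawn is truthful. This notion suits GAN training, where clients watch generated samples for many rounds and may learn the server's coins from them.

A rule \emph{guarantees $c$ up to $z$} if $\E\cov(M(P);p_i)\ge c$ for all $i$ and all $P$ with $Z(P)\le z$. By Lemma~\ref{lem:opt}, F2U guarantees $1/z$ up to $z$. Since coverage never exceeds one, F2U is also $z$-truthful up to $z$.

\section{Proposed Approach}

In this section, we define F2R, prove its two guarantees, and express it as an update against discriminators.

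\subsection{Forgiver-First Race}

The server draws independent exponential variables $\eta(1),\dots,\eta(K)$ of mean one. From the reports it computes
\begin{equation}\label{eq:f2r}
\tau_i=\cov(\eta;p_i),\qquad v=\max_i\tau_ip_i,\qquad p\sub{race}=\frac{v}{|v|}.
\end{equation}
In words, each report is scaled up until it touches the ceiling $\eta$, and F2U is applied to the scaled reports. An honest client is already stopped by the ceiling, so it cannot profit from the classes that others supply.

\begin{lemma}\label{lem:truthful}
For every positive vector $\eta$, the rule~\eqref{eq:f2r} is truthful.
\end{lemma}
\begin{proof}
Since $\tau_ip_i\le v\le\eta$, we have $\cov(v;p_i)=\tau_i$. An honest client therefore obtains $\tau_i/|v|$. Suppose that client $i$ changes its report, so that $v$ becomes $v'$, and write $\cov(v';p_i)=\theta\tau_i$. We still have $v'\le\eta$, hence $\theta\le1$. Moreover $v'\ge\theta\tau_ip_i$, and $v'\ge\tau_jp_j$ for $j\ne i$. Thus $v'\ge\theta v$, and the new coverage is $\theta\tau_i/|v'|\le\tau_i/|v|$.
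\end{proof}

\begin{theorem}\label{thm:f2r}
F2R is universally truthful. For every $K$, every profile $P$ and every client $i$, with $Z=Z(P)$,
\[
\E\cov(p\sub{race};p_i)\ge\frac{\pi}{4Z\ln(eN/Z)},\qquad
\E\min_j\cov(p\sub{race};p_j)\ge\frac{\pi}{4Z^2\ln(eN/Z)}.
\]
\end{theorem}
\begin{proof}
Truthfulness is Lemma~\ref{lem:truthful}. We have $\Pr[\tau_i>t]=\prod_xe^{-tp_i(x)}=e^{-t}$. For any $T\ge0$,
\[
v\le T\max_jp_j+\sum_j(\tau_j-T)_+\,p_j,
\qquad\text{so}\qquad
\E|v|\le TZ+Ne^{-T}.
\]
Taking $T=\ln(N/Z)$ gives $\E|v|\le Z\ln(eN/Z)$. By the Cauchy--Schwarz inequality,
\[
\E\frac{\tau_i}{|v|}\ge\frac{(\E\sqrt{\tau_i})^2}{\E|v|}=\frac{\pi}{4\,\E|v|}.
\]
For the second bound, $\min_j\tau_j=\cov(\eta;\max_jp_j)$ is exponential with mean $1/Z$, and the same inequality applies.
\end{proof}

The function $z\ln(eN/z)$ increases on $[1,N]$, so F2R guarantees $\pi/(4z\ln(eN/z))$ up to $z$.

\subsection{Training with Discriminators}

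Given the generator's density $p\sub{g}$, the optimal discriminator of client $i$ is $D_i^*=p_i/(p_i+p\sub{g})$. Adding $\ln\tau_i$ to its logit and selecting the most forgiving client gives
\[
\max_i\frac{\tau_iD_i^*}{\tau_iD_i^*+1-D_i^*}
=\frac{v}{v+p\sub{g}}
=\frac{p\sub{race}}{p\sub{race}+\alpha p\sub{g}},\qquad\alpha=\frac1{|v|}.
\]
Rescaling $\eta$ does not change $p\sub{race}$, so here we may take $\min_x\eta(x)=1$. Then $\tau_i\ge1$ and $\alpha\le1$. For a discriminator of this form, \cite[Theorem 2 and Appendix B]{F2U} show that the least-squares and cross-entropy generator objectives are minimized exactly when $p\sub{g}$ equals the target. Their proofs use only that the target is a density and that $0<\alpha\le1$. Hence $p\sub{race}$ is the global optimum of F2R in the same sense in which $p\sub{max}$ is that of F2U.

\section{Lower Bounds}

We now bound the coverage of arbitrary rules, first without and then with randomization.

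\subsection{Deterministic Rules}

In the hard instance, each client has a little more than the others of one class. The client whose class is served worst can secure that class by exaggerating it. To make this lie unprofitable, the rule must cut some other class further, which hands the same opportunity to another client.

\begin{theorem}\label{thm:det}
Let $1\le\gamma<z\le N\le K$. If a deterministic rule is $\gamma$-truthful up to $z$ and guarantees $c$ up to $z$, then
\[
c\le\frac{\gamma}{aN},\qquad\text{where } a=\min\big\{1,(\sqrt z-\sqrt\gamma)^2\big\}.
\]
\end{theorem}
\begin{proof}
Suppose that $c>\gamma/(aN)$. Put $w=\gamma+\sqrt{\gamma a}$, $r=\gamma/w<1$ and $b_j=car^j/\gamma$. Then
\begin{equation}\label{eq:slack}
w+\frac a{1-r}=(\sqrt\gamma+\sqrt a)^2\le z,
\end{equation}
and in particular $1<w<N$. We use only the classes in $[N]$. Let $p_i$ give probability $w/N$ to class $i$ and spread the rest evenly over the other $N-1$ classes, each of which receives at most $1/N$. Let $P_0=(p_1,\dots,p_N)$.

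We construct profiles $P_0,P_1,\dots$. In $P_j$, there are $j$ distinct clients who have changed their reports. The one changed at step $l\in\{0,\dots,j-1\}$ gives probability $ar^l$ to its own class and at most $1/N$ to each other class. By~\eqref{eq:slack}, every such profile has $Z(P_j)\le z$. We maintain that $M(P_j)(x)<b_j$ for some $x\in[N]$. This holds for $j=0$ because $b_0>1/N$.

Given $P_j$ and such a class $x$, write $q=M(P_j)$. Client $x$ has not changed its report, since a change at step $l<j$ would give $q(x)\ge car^l\ge b_j$. Therefore
\begin{equation}\label{eq:step}
c\le\cov(q;p_x)<Nb_j/w.
\end{equation}
This implies $ar^j>\gamma w/N>1/N$. Form $P_{j+1}$ by letting client $x$ give probability $ar^j$ to class $x$ and spread the rest evenly. This report has the required form.

Write $q'=M(P_{j+1})$. By~\eqref{eq:truth} and~\eqref{eq:step}, $\cov(q';p_x)<\gamma Nb_j/w=Nb_{j+1}$. On the other hand, the guarantee at $P_{j+1}$ gives
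\[
\frac{q'(x)}{p_x(x)}\ge\frac{car^j}{w/N}=Nb_{j+1}.
\]
So some class $y\ne x$ in $[N]$ has $q'(y)<Nb_{j+1}p_x(y)\le b_{j+1}$, and the construction continues. Every step uses a new client, which is impossible for more than $N$ steps.
\end{proof}

For fixed $z$ and growing $N$, there is thus a sharp threshold at $\gamma=z$. At the threshold F2U guarantees $1/z$, and at any fixed $\gamma$ below it every deterministic guarantee is $O(1/N)$.

\begin{corollary}\label{cor:det}
Let $\gamma\ge1$ and $(\sqrt\gamma+1)^2\le z\le N\le K$. The best guarantee $c^*$ up to $z$ of a deterministic rule that is $\gamma$-truthful up to $z$ satisfies
\[
\max\Big\{\frac1N,\frac{\gamma}{N+\gamma z}\Big\}\le c^*\le\min\Big\{\frac1z,\frac\gamma N\Big\}.
\]
The two sides differ by a factor of at most two, and $c^*=1/N$ when $\gamma=1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:det} applies with $a=1$. The profile $P_0$ above with $z$ in place of $w$ has $Z=z$, so Lemma~\ref{lem:opt} gives $c^*\le1/z$. Appendix~\ref{app:tight} constructs a rule attaining the left side.
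\end{proof}

\subsection{Randomized Rules}

The proof above chooses each profile after seeing the previous output, so it does not apply to randomized rules. We need a random instance that works against every truthful rule at once.

The argument has three steps. First, under a truthful rule, a few newcomers can hardly help a type of client that is already numerous, since clients of that type could have made the newcomers' reports themselves. Second, if there are enough such types, then serving a newcomer who needs more of a poorly served class lowers a whole quantile of the output. Repeating this shows that, with $k$ classes and $e^{O(k)}$ clients, coverage is $O(1/k)$ even when $Z\le2$. Third, we place about $z/2$ copies of this instance side by side.

\paragraph{Client Types.}
Fix a positive multiple $k$ of $4$, and put
\[
S=\lceil20\ln k\rceil,\qquad h_s=\frac k{120}\Big(\frac{39}{40}\Big)^{s-1}\quad(1\le s\le S).
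\]
Then $\sum_sh_s\le k/3$. Also $1/120\le h_s\le k$, because $(40/39)^{S-1}\le k^{20/39}$.

A client of \emph{type} $u$, where $u$ is a positive vector on $[k]$, has distribution $u/|u|$. Its coverage is $|u|\cov(q;u)$, so~\eqref{eq:truth} may be written with $u$ in place of $p_i$. We use two kinds of types.
\begin{itemize}
\item \textbf{Common types.} For each $A\subset[k]$ of size $3k/4$, the type $b_A$ equals $1$ on $A$ and $1/k$ elsewhere. For each such $A$ and each $x\in[k]$, the type $b_{A,x}$ is $b_A$ with its entry at $x$ replaced by $5/4$. There are $B\le(k+1)2^k$ common types.
\item \textbf{Peaked types.} Given classes $x_1,\dots,x_S$, let $v_0$ be the all-ones vector, and obtain $v_s$ from $v_{s-1}$ by adding $h_s$ at $x_s$.
\end{itemize}
Let $\Omega_n$ be the finite set of profiles of $n$ clients that use only these types, for any choices of classes, and have $Z\le2$. After normalization, a common type has entries at most $5/(3k)$, and $v_s/|v_s|\le v_S/k$. Hence, for a fixed sequence $x_1,\dots,x_S$, every profile made of common types and $v_0,\dots,v_S$ has $Z\le\frac53+\frac13$ and lies in $\Omega_n$.

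For the third step we must allow outputs whose mass is bounded only on average. A \emph{local rule with guarantee $c$} is a random map $F$ from $\Omega_n$ to nonnegative vectors on $[k]$ with these properties:
\begin{itemize}
\item[(a)] every realization satisfies~\eqref{eq:truth} with $\gamma=1$ whenever $P,P'\in\Omega_n$ differ only at client $i$;
\item[(b)] $\E|F(P)|\le1$ for all $P\in\Omega_n$;
\item[(c)] $\E\cov(F(P);p_i)\ge c$ for all $P\in\Omega_n$ and all $i$.
\end{itemize}
Shuffling the clients by an independent uniform permutation, regarded as part of the coins of $F$, preserves (a)--(c). We may therefore assume that the law of $F(P)$ depends only on the number of clients of each type.

\paragraph{The Random Instance.}
Put
\[
R=k^2S^3,\qquad L_0=BR^S,\qquad L_s=R^{S-s}\ \ (1\le s\le S),\qquad n_k=(B^2+1)R^S,
\]
and let $n\ge n_k$. Reserve disjoint groups of clients: one of size $L_0$ for each common type $b$, and one of size $L_s$ for each $s\in[S]$. Draw $m_b\in[L_0]$, $m_s\in[L_s]$ and $x_s\in[k]$ uniformly, all independently of each other and of $F$.

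In the profile $P_0$, the first $m_b$ clients in the group of each common type $b$ have type $b$, and all remaining clients have type $v_0$. At \emph{stage} $s$, we obtain $P_s$ from $P_{s-1}$ by switching the first $m_s$ clients of group $s$ from $v_0$ to $v_s$. These clients are the \emph{newcomers}. The \emph{incumbent} types at stage $s$ are the common types and $v_1,\dots,v_{s-1}$. Using one realization of $F$ throughout, set
\[
q_s=F(P_s),\qquad
\Delta_s=\sum_{u\text{ incumbent at stage }s}\big(\cov(q_s;u)-\cov(q_{s-1};u)\big)_+,\qquad
\Delta=\sum_{s=1}^S\Delta_s.
\]
Thus $\Delta$ is the total help that newcomers give to incumbents.

\begin{lemma}\label{lem:help}
$\E\Delta\le S^2/R$.
\end{lemma}
\begin{proof}
Fix a stage $s$ and an incumbent type $u$, whose group has size $L$. Let $P^u$ be $P_s$ with all newcomers changed to type $u$. By (a), changing one client's report to $u$ never decreases $\cov(F(\cdot);u)$, since otherwise a client of type $u$ would gain by making the old report. We can reach $P^u$ from both $P_s$ and $P_{s-1}$ by such changes, staying inside $\Omega_n$. Hence, for every realization,
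\begin{equation}\label{eq:help}
\big(\cov(q_s;u)-\cov(q_{s-1};u)\big)_+\le\cov(F(P^u);u)-\cov(F(P_{s-1});u).
\end{equation}

Condition on $x_1,\dots,x_S$ and on all counts except the count of $u$. For $1\le m\le L+m_s$, let $g(m)$ be the expectation of $\cov(F(\cdot);u)$ on a profile with the type counts of $P_{s-1}$, except that $u$ has count $m$ and the count of $v_0$ is adjusted to keep $n$ clients. This is well defined because of the shuffle. By (b) and $|u|\ge1$, we have $0\le g\le1$. The right side of~\eqref{eq:help} has conditional expectation
\[
\frac1L\sum_{m=1}^L\big(g(m+m_s)-g(m)\big)\le\frac1L\sum_{m=L+1}^{L+m_s}g(m)\le\frac{L_s}L.
\]
Summing over incumbents gives $\E\Delta_s\le BL_s/L_0+\sum_{j=1}^{s-1}L_s/L_j\le s/R$. Now sum over $s$.
\end{proof}

\paragraph{The Falling Quantile.}
Let $y_s$ be the $(3k/4)$-th largest entry of $q_s$. Define
\[
\kappa_s=\begin{cases}4/5&\text{if }q_{s-1}(x_s)\le y_{s-1},\\ 1&\text{otherwise,}\end{cases}
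\qquad Y_s=\kappa_1\cdots\kappa_s\,y_0,\qquad U_s=\cov(q_s;v_s).
\]
The next lemma says that, up to the error $\Delta$, either $y_s$ falls as fast as $Y_s$ or one of the peaks is poorly served. The last newcomer suffers in both cases.

\begin{lemma}\label{lem:fall}
For every realization,
\[
U_S\le Y_S+\Delta+\frac54\sum_{s=1}^S\frac{Y_s+\Delta}{h_s}.
\]
\end{lemma}
\begin{proof}
Fix $s\in[S]$. We have $v_S\ge v_s$, and $v_s$ is incumbent at all later stages. Therefore
\begin{equation}\label{eq:back}
U_S\le\cov(q_S;v_s)\le U_s+\Delta.
\end{equation}

Put $H_s=\frac45h_sU_s$. Let $A$ consist of $3k/4$ classes with the largest entries in $q_s$, and let $b$ be either $b_A$ or $b_{A,x_s}$. Since $q_s\ge U_sv_s$, the ratio $q_s(x)/b(x)$ is at least $kU_s\ge H_s$ where $b(x)=1/k$, and at least $H_s$ where $b(x)=5/4$. It is at least $y_s$ where $b(x)=1$. So $\cov(q_s;b)\ge\min\{y_s,H_s\}$ for both choices of $b$. One stage earlier,
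\[
\cov(q_{s-1};b_A)\le\min_{x\in A}q_{s-1}(x)\le y_{s-1},\qquad
\cov(q_{s-1};b_{A,x_s})\le\tfrac45q_{s-1}(x_s).
\]
Using $b_{A,x_s}$ if $\kappa_s=4/5$ and $b_A$ otherwise, we obtain
\begin{equation}\label{eq:rec}
\min\{y_s,H_s\}\le\kappa_sy_{s-1}+\Delta_s.
\end{equation}

Consider the inequalities $y_s\le Y_s+\Delta_1+\dots+\Delta_s$, the first of which ($s=0$) holds by definition. If all of them hold, then $U_S\le\min_xq_S(x)\le y_S\le Y_S+\Delta$. Otherwise let $s$ be the first index at which one fails. The right side of~\eqref{eq:rec} is then at most $Y_s+\Delta_1+\dots+\Delta_s<y_s$. The minimum on the left must be $H_s$, so $H_s\le Y_s+\Delta$. By~\eqref{eq:back}, $U_S\le\Delta+\frac54(Y_s+\Delta)/h_s$.
\end{proof}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0\ge1$ such that, for every positive multiple $k$ of $4$ and every $n\ge e^{C_0k}$, a local rule on $\Omega_n$ has guarantee at most $11000/k$.
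\end{lemma}
\begin{proof}
We have $\ln n_k=O(k+\ln^2k)=O(k)$, so we can choose $C_0$ with $n_k\le e^{C_0k}$ for all $k$.

Since $y_0\le4|q_0|/(3k)$, property (b) gives $\E Y_0\le4/(3k)$. The class $x_s$ is uniform and independent of $(q_{s-1},Y_{s-1})$, and at least $k/4$ entries of $q_{s-1}$ are at most $y_{s-1}$. Thus $\kappa_s=4/5$ with conditional probability at least $1/4$, and
\[
\E Y_s\le\frac4{3k}\Big(\frac{19}{20}\Big)^s.
\]
Take expectations in Lemma~\ref{lem:fall}. Using Lemma~\ref{lem:help}, $(19/20)^S\le1/k$ and $1/h_s\le120$, we get
\[
\E U_S\le\frac4{3k^2}+\frac{190}{k^2}\sum_{s\ge1}\Big(\frac{38}{39}\Big)^{s-1}+(1+150S)\frac{S^2}R
\le\frac{2+7410+151}{k^2}.
\]
The profile $P_S$ is independent of $F$ and contains a client of type $v_S$, with $|v_S|\le4k/3$. By (c), $c\le\frac{4k}3\E U_S\le11000/k$.
\end{proof}

\paragraph{Many Communities.}
When several copies of the instance share one generator, the rule may move mass toward whichever copy is hardest to serve. We use an equilibrium to find a copy that receives little mass whatever its clients report.

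\begin{theorem}\label{thm:rand}
There is an absolute constant $C$ with the following property. Let $2\le z\le N$ and $K\ge z\ln(eN/z)$; in particular, $K\ge N$ suffices. If a randomized rule is universally truthful up to $z$ and guarantees $c$ up to $z$, then
\[
c\le\frac{C}{z\ln(eN/z)}.
\]
\end{theorem}
\begin{proof}
If $N/z<e^{4C_0}$, give the clients point masses on exactly $\lfloor z\rfloor$ different classes. Lemma~\ref{lem:opt} yields $c\le2/z$, which is enough.

Otherwise let $k$ be the largest multiple of $4$ with $e^{C_0k}\le N/z$. Then $k\ge4$ and $\ln(eN/z)\le1+C_0(k+4)\le3C_0k$. Put $G=\lfloor z/2\rfloor\ge z/4$. Divide all clients into $G$ communities, each of size at least $\lfloor N/G\rfloor\ge N/z$. Give each community its own block of $k$ classes, which is possible because $Gk\le K$. A community of size $n$ will report a profile from $\Omega_n$ on its block. Every joint profile then has $Z\le2G\le z$.

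Consider the finite game whose players are the communities and whose pure strategies are these profiles. The payoff of a community is the expected mass that the rule $M$ puts on its block. By Nash's theorem~\cite{Nash}, every finite game has an equilibrium in mixed strategies. The payoffs sum to at most one, so some community has equilibrium payoff at most $1/G$. Every pure strategy of this community therefore has payoff at most $1/G$ against the equilibrium strategies of the others.

Draw the other communities' profiles $Q$ from those strategies, independently of $M$, and regard $Q$ as additional coins. For a profile $P$ of the selected community, let $F(P)$ be the restriction of $G\cdot M(P,Q)$ to its block. Universal truthfulness gives (a), the choice of the community gives (b), and (c) holds with guarantee $Gc$. By Lemma~\ref{lem:local},
\[
c\le\frac{11000}{Gk}\le\frac{132000\,C_0}{z\ln(eN/z)}.\qedhere
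\]
\end{proof}

\subsection{Limitations}

Like the theory in~\cite{F2U}, our results concern the target distribution. They do not address finite samples or the convergence of training, and we report no experiments. F2R also needs a fixed list of classes, and its offsets must be computed from the same proportions on which the discriminators are trained. A client may choose those proportions but may not choose its offset separately.

Clients in our model care about their worst-served class. Clients who care about an average, such as log-likelihood, define a different problem. We have not optimized the constant in Theorem~\ref{thm:rand}, and we claim tightness only in the ranges of Table~\ref{tab:main}.

Finally, Theorem~\ref{thm:rand} fails if the coins are hidden and a small gain in expectation is tolerated. For $T>0$, consider the output $\min\{\eta,T\max_ip_i\}/(T(z+1))$, which has mass at most one when $Z\le z+1$. An honest client expects coverage at least $(1-e^{-T})/(T(z+1))$, and no report gives more than $1/(T(z+1))$ in expectation. Neither quantity depends on $N$. The best guarantee under exact truthfulness in expectation remains open.

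\section{Conclusion}

We determined the coverage that survives when the clients of a decentralized GAN report class proportions to maximize their own coverage. With at least $N$ classes, deterministic truthful rules guarantee no more than averaging does, already on inputs with $Z\le4$. The manipulation factor of F2U cannot be lowered deterministically while keeping a guarantee independent of $N$. Random offsets make F2U universally truthful at the cost of a factor $O(\ln(eN/z))$ in its guarantee, and for $2\le z\le N$ every universally truthful rule pays this cost.

\appendix

\section{On the Tightness of Theorem~\ref{thm:det}}\label{app:tight}

Let $1\le\gamma\le z\le N$. We construct a deterministic rule that is $\gamma$-truthful up to $z$ and guarantees $\max\{1/N,\gamma/(N+\gamma z)\}$ up to $z$. Put $t=\gamma/(N+\gamma z)$ if this number is at least $1/N$, and $t=0$ otherwise. In both cases,
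\begin{equation}\label{eq:t}
t(z+1)\le1,\qquad\frac{\gamma(1-tz)}N\ge\max\Big\{\frac1N,t\Big\}.
\end{equation}
The rule returns $q$ from an optimal solution of
\[
\max_{q,u}\ \sum_i\ln u_i\quad\text{subject to}\quad u_ip_i(x)\le q(x)\ \ \forall i,x,\qquad\sum_xq(x)\le1,\qquad u_i\ge t\ \ \forall i.
\]
For $t=0$ this is the product rule of~\cite{BrandtDon,BrandtBud}. The program is feasible when $Z(P)\le z+1$, which includes every unilateral deviation from a profile with $Z\le z$. On infeasible profiles the rule returns the average. At an optimum, $|q|=1$ and $u_i=\cov(q;p_i)>0$.

\paragraph{Dividing the Mass among Clients.}
The constraints are linear, so there are Karush--Kuhn--Tucker multipliers $\lambda_{ix},\mu,\nu_i\ge0$ for the three kinds of constraints, with
\[
\frac1{u_i}+\nu_i=\sum_x\lambda_{ix}p_i(x),\qquad\sum_i\lambda_{ix}=\mu.
\]
These equations force $\mu>0$. Put $\beta=1/\mu$ and $s_i(x)=\beta\lambda_{ix}q(x)$, so that $\sum_is_i=q$. By complementary slackness, $s_i(x)>0$ only if $q(x)=u_ip_i(x)>0$, and $|s_i|=\beta(1+\nu_iu_i)$. Hence
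\[
\beta\le|s_i|\le u_i,\qquad\text{and}\qquad|s_i|=\beta\ \text{ if }u_i>t.
\]
Clients with $u_i=t$ are charged only on classes where $q(x)\le t\max_jp_j(x)$, so together they are charged at most $tZ(P)$. It follows that
\begin{equation}\label{eq:beta}
1-tZ(P)\le N\beta\le1.
\end{equation}
The guarantee follows: $u_i\ge t$ always, and $u_i\ge\beta=1/N$ when $t=0$.

\paragraph{Bounding the Gain.}
Suppose that $Z(P)\le z$ and that client $i$ multiplies its coverage by more than $\gamma$ with a false report. Use primes for quantities after the change. Let
\[
A=\{x:q'(x)>\gamma q(x)\},\qquad J=\{i\}\cup\{j:s'_j(x)>0\text{ for some }x\in A\}.
\]
For $j\in J\setminus\{i\}$, some $x\in A$ satisfies $u_j'p_j(x)=q'(x)>\gamma u_jp_j(x)$. So $u'_j>\gamma u_j$. Thus every $j\in J$, including $i$, has $\cov(q';p_j)>\gamma u_j$, which implies that $s_j$ is supported in $A$. In particular $A$ is nonempty and $\sum_{x\in A}q(x)\ge|J|\beta$.

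After the change, only clients in $J$ are charged on $A$, and each is charged at most $\max\{\beta',t\}\le\max\{1/N,t\}$. Therefore
\[
\gamma|J|\beta\le\gamma\sum_{x\in A}q(x)<\sum_{x\in A}q'(x)\le|J|\max\{1/N,t\}.
\]
This contradicts~\eqref{eq:t} and~\eqref{eq:beta}.

\begin{thebibliography}{99}\small

\bibitem{Aziz} H.~Aziz, P.~Lederer, and J.~Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

\bibitem{BrandtDon} F.~Brandt, M.~Greger, E.~Segal-Halevi, and W.~Suksompong. Coordinating charitable donations with Leontief preferences. arXiv:2305.10286, 2023.

\bibitem{BrandtBud} F.~Brandt, M.~Greger, E.~Segal-Halevi, and W.~Suksompong. Optimal budget aggregation with star-shaped preference domains. arXiv:2402.15904, 2024.

\bibitem{Clocks} N.~Buchbinder, J.~Naor, and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{STOC}, 2013.

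\bibitem{Cembrano} J.~Cembrano, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke. Social welfare in budget aggregation. arXiv:2602.23027, 2026.

\bibitem{Chakarov} D.~Chakarov, N.~Tsoy, K.~Minchev, and N.~Konstantinov. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980, 2024.

\bibitem{DRF} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker, and I.~Stoica. Dominant resource fairness: Fair allocation of multiple resource types. In \emph{NSDI}, 2011.

\bibitem{Goodfellow} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem{Lou} Y.~Lou and J.~Luo. The price of strategyproofness in fair multi-resource allocation for cloud computing. arXiv:2609.38034, 2026.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.

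\bibitem{Shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{F2U} R.~Yonetani, T.~Takahashi, A.~Hashimoto, and Y.~Ushiku. Decentralized learning of generative adversarial networks from non-iid data. arXiv:1905.09684, 2019.

\bibitem{UAGAN} Y.~Zhang, H.~Qu, Q.~Chang, H.~Liu, D.~Metaxas, and C.~Chen. Training federated GANs with theoretical guarantees: A universal aggregation approach. arXiv:2102.04655, 2021.

\end{thebibliography}
\end{document}
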